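# Deconvolution of Point Sources: A Sharp Sampling Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of signed spikes by total-variation minimization from nonuniform samples of their convolution with a Gaussian or Ricker kernel of unit width. Bernstein and Fernandez-Granda proved exact recovery when each spike has two nearby samples that are not too close to each other, over a numerically computed range of parameters. We suppose that each spike has $r$ distinct samples within distance $\gamma$, in arbitrary positions. For $r=2$ we show that the critical value of $\gamma$ is exactly the first positive inflection point of the kernel. As $r\to\infty$ the critical value is $(1+o(1))\sqrt r$. Below it, the critical separation between spikes for the Gaussian kernel is $(c_*+o(1))/\sqrt{2(r-\gamma^2)}$, apart from narrow ranges of $\gamma$ at the two ends. Here $c_*$ is the critical constant of band-limited super-resolution. For the Ricker wavelet the same formula holds up to a factor of $2.52$.

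## 1 Introduction

Let $T\subset\mathbb R$ be finite and let
$$\mu=\sum_{t_j\in T}a_j\delta_{t_j},\qquad a_j\in\mathbb R.$$
In point-source deconvolution we wish to reconstruct $\mu$ from the values
$$y_i=(K*\mu)(s_i),\qquad s_i\in S,$$
where $S\subset\mathbb R$ is a finite sampling pattern and $K$ is known. Two standard choices of $K$, from imaging and from seismology, are the Gaussian kernel and the Ricker wavelet,
$$K^{\mathcal G}(t)=e^{-t^2/2},\qquad K^{\mathcal R}(t)=(1-t^2)e^{-t^2/2}=-(K^{\mathcal G})''(t).$$
All lengths in this paper are measured in units of the kernel width $\sigma$. We analyze the following convex program over finite signed measures on $\mathbb R$:
$$\text{minimize }\ \|\tilde\mu\|_{\rm TV}\quad\text{subject to}\quad (K*\tilde\mu)(s_i)=y_i,\ \ s_i\in S.\tag{1.1}$$
*Exact recovery* means that $\mu$ is its only solution.

The sampling theorem of Bernstein and Fernandez-Granda [1, Theorem 2.4] gives exact recovery under three hypotheses. The spikes are $\Delta$ apart, each has two samples within distance $\gamma$, and these two samples are more than $1/20$ apart. The pair $(\Delta,\gamma)$ must lie in a region found by interval arithmetic, in which $\Delta\ge2$ and $\gamma\le1$ (and $\gamma\le0.7$ for the Ricker wavelet). Further samples play no role in the theorem. Their effect on the required separation is the first open question listed in [1].

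We answer this question asymptotically, with a matching converse. With $r$ samples per spike, the samples may be at distance almost $\sqrt r$ from the spikes, and the required separation decays like $1/\sqrt r$. We also find the exact critical proximity for two samples. None of these results needs a lower bound on the distance between samples.

Section 2 states the results and compares them with earlier work. Section 3 proves the sampling theorem and Section 4 its converse. Section 5 treats two samples per spike, and Section 6 lists open questions.

## 2 Main Results

### 2.1 Conditions on the Support and on the Samples

We write $\Delta(T)=\min_{i\ne j}|t_i-t_j|$, with $\Delta(T)=\infty$ for a single spike.

**Definition 2.1 (Sample Proximity of Order $r$).** Let $r\ge2$ be an integer and $\gamma>0$. The pattern $S$ is *$(r,\gamma)$-close* to $T$ if $[t-\gamma,t+\gamma]$ contains at least $r$ distinct points of $S$ for every $t\in T$.

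The case $r=2$ is the sample proximity of [1]. The samples may be arbitrarily clustered, may lie on one side of a spike, and may be shared between spikes.

**Definition 2.2 (Critical Separation).** $\Delta_K(r,\gamma)$ is the infimum of the numbers $\Delta>0$ such that exact recovery holds for all amplitudes whenever $\Delta(T)\ge\Delta$ and $S$ is $(r,\gamma)$-close to $T$. It equals $\infty$ if there is no such number.

The graph of $\Delta_K(r,\cdot)$ is the boundary of the true worst-case recovery region. No bound is placed on the number of spikes.

Our formula for this boundary involves one constant. Let $\mathcal B_b$ be the space of bounded continuous functions whose distributional Fourier transform is supported in $[-b,b]$, in angular frequency.

**Definition 2.3 (Super-Resolution Constant).** $c_*$ is the infimum of the numbers $c$ with the following property. For every finite $T$ with $\Delta(T)\ge c$ and every $\rho\in\{\pm1\}^T$, some $f\in\mathcal B_1$ satisfies $|f|\le1$ and $f(t_j)=\rho_j$ for all $j$.

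This is the critical separation for dual certificates when the data are the frequencies $[-1,1]$ of $\mu$. It satisfies
$$2\pi\le c_*\le2.52\pi.\tag{2.1}$$
The upper bound is due to Fernandez-Granda [6], and it remains valid when the $\rho_j$ are complex numbers of modulus one. Appendix B gives the details.

### 2.2 Sampling Theorem for Exact Recovery

For $\gamma^2<r$ define the *effective bandwidth*
$$\Omega=\sqrt{2(r-\gamma^2)}.$$
Put $c_K=c_*$ for the Gaussian kernel and $c_K=5.04\pi$ for the Ricker wavelet.

**Theorem 2.4 (Proof in Section 3).** *Let $K$ be either kernel and let $c>c_K$. There is $r_0=r_0(c)$ such that, if*
$$r\ge r_0,\qquad \gamma^2\le r-r^{1/3}\log r,\qquad \Delta(T)\ge c/\Omega,$$
*then $\mu$ is the unique solution of (1.1) for every pattern $S$ that is $(r,\gamma)$-close to $T$.*

### 2.3 Optimality

**Theorem 2.5 (Proof in Section 4).** *Let $K$ be either kernel and let $0<c<c_*$. For all sufficiently large $r$:*

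1. *if $\gamma^2\ge r+\sqrt r\log r$, then $\Delta_K(r,\gamma)=\infty$, and recovery can fail for a single spike;*
2. *if $(\log r)^2/r\le\gamma^2\le r-\sqrt r\log r$, then $\Delta_K(r,\gamma)\ge c/\Omega$.*

For the Gaussian kernel the two theorems give the phase boundary
$$\boxed{\ \Delta_{K^{\mathcal G}}(r,\gamma)=\frac{c_*+o(1)}{\sqrt{2(r-\gamma^2)}}\qquad(r\to\infty)\ }\tag{2.2}$$
uniformly over the range in part 2. In the worst case, $r$ samples within distance $\gamma$ therefore resolve spikes exactly as well as Fourier data with cut-off $\Omega$.

By (2.1), $\sqrt{r-\gamma^2}\,\Delta_K(r,\gamma)$ eventually lies between $4.44$ and $5.60$ for the Gaussian kernel. For the Ricker wavelet it eventually lies between $4.44$ and $11.2$.

### 2.4 Two Samples per Spike

Let $\gamma_K$ be the first positive zero of $K''$. It equals $1$ for the Gaussian kernel and $\sqrt{3-\sqrt6}=0.7419\ldots$ for the Ricker wavelet.

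**Theorem 2.6 (Proof in Section 5).** *For both kernels, $\Delta_K(2,\gamma)$ is finite if $\gamma<\gamma_K$ and infinite if $\gamma>\gamma_K$.*

The counterexamples in [1] require $\gamma>\sqrt{2\log2}\approx1.18$ and $\gamma>0.7811$, respectively. Theorem 2.6 closes the gap between these values and the certified proximities, and it has no sample-separation hypothesis.

Combining the two positive results gives a statement for every $r$.

**Corollary 2.7.** *There are absolute constants $C_1,C_2>0$ such that, for both kernels and every $r\ge2$, the condition $\gamma\le C_1\sqrt r$ implies $\Delta_K(r,\gamma)\le C_2/\sqrt r$.*

*Proof.* By Theorem 2.4 there is $r_1$ such that $\Delta_K(r,\gamma)\le6\pi/\sqrt r$ whenever $r\ge r_1$ and $\gamma^2\le r/2$. Take $C_1=1/(2\sqrt{r_1})$. For $r<r_1$ we have $\Delta_K(r,\gamma)\le\Delta_K(2,1/2)$, which is finite by Theorem 2.6. ∎

We do not evaluate $r_0$ or the finite separation in Theorem 2.6, so the numerical separations certified in [1] for two samples are not superseded. Our results also concern noiseless data only. They are consistent with the poor conditioning that [1] observes at separations below the kernel width.

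### 2.5 Related Work

The closest work is [1], from which we take the model and the use of *bumps* and *waves* to prescribe the values and slopes of a certificate. Its theorem was extended to planar grids in [2] and, qualitatively, to separable nonlinear problems in [3]. These arguments rely on weak interaction between spikes, which requires separations at least of the order of the kernel width. For positive spikes no separation is needed [7, 8]; see also [9], which includes samples confined to a short interval. Certificates for Fourier and moment data were developed in [4, 5, 6], and a converse appears in [10]. Recovery from directly observed short-time Fourier data is studied in [11]. We know of no earlier determination of the critical proximity or of the boundary (2.2).

Several of our tools are borrowed.

- Gröchenig, Romero and Stöckler [12] use growth and zeros of entire functions to prove sampling theorems for Gaussian shift-invariant spaces.
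- Borichev, Hartmann, Kellay and Massaneda [13] associate a disc with each multiple point in Fock space, and apply $\bar\partial$-estimates with a weight modified on these discs. Section 4 adapts this method, which is also related to the decay of partial Bergman kernels [14].
- When two such discs overlap, we replace them by Neumann's oval, a classical quadrature domain [15].
- Section 3.4 uses a weighted form of Hermite's contour formula, and Section 5 uses the Sturm comparison of adjacent lobes found in Makai [16].

## 3 Proof of Exact Recovery (Theorem 2.4)

Let $V_S$ be the real span of the functions $K(\cdot-s)$, $s\in S$. Given $T$, put
$$d(t)=\min\{1,\operatorname{dist}(t,T)\},\qquad N=T+[-1,1].$$
The $C^2$ norm is the largest of the sup norms of a function and its first two derivatives.

### 3.1 Dual Certificate

The following criterion is standard; see [1, Proposition 3.1] and [4, 5].

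**Proposition 3.1 (Proof in Appendix A).**

1. *Suppose that for every $\rho\in\{\pm1\}^T$ some $Q\in V_S$ satisfies $Q(t_j)=\rho_j$ and $|Q|<1$ off $T$. Then exact recovery holds for every measure supported on $T$.*
2. *If $\rho\in\{\pm1\}^T$ and $\sum_j\rho_j\delta_{t_j}$ solves (1.1) for its own data, then some $Q\in V_S$ satisfies $Q(t_j)=\rho_j$ and $|Q|\le1$.*

It is enough to construct $Q$ approximately.

**Lemma 3.2.** *Let $\Delta(T)>2$, and let $V$ be a finite-dimensional space of real functions with finite $C^2(\mathbb R)$ norm. Assume the following, with $(2M+1)\eta<a$.*

*(i) For all $\alpha,\beta\in[-1,1]^T$ there is $g\in V$ with $\|g\|_{C^2}\le M$, $|g(t_j)-\alpha_j|\le\frac12$ and $|g'(t_j)-\beta_j|\le\frac12$.*

*(ii) There are $Q_0\in V$ and a real $f\in C^2(N)$ with $f(t_j)=\rho_j\in\{\pm1\}$ and*
$$|f|\le1-ad^2\ \text{ on }N,\qquad\|Q_0-f\|_{C^2(N)}\le\eta,\qquad|Q_0|\le1-a+\eta\ \text{ off }N.$$

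*Then some $Q\in V$ satisfies $Q(t_j)=\rho_j$ and $|Q|<1$ off $T$.*

*Proof.* Apply (i) repeatedly to the rescaled residuals and sum the geometric series. This gives $g\in V$ with the same values and slopes as $f-Q_0$ on $T$, and with $\|g\|_{C^2}\le2M\eta$. Put $Q=Q_0+g$.

The function $Q-f$ has double zeros on $T$, and $|(Q-f)''|<a$ on $N$. Hence $|Q|\le1-ad^2/2$ on $N$. Off $N$ we have $|Q|\le1-a+(2M+1)\eta<1$. ∎

### 3.2 Interpolation With Band-Limited Bumps and Waves

The theorem follows from two lemmas. The first shows that any $r$ samples near a spike can synthesize, locally, the frequencies below $\Omega$.

**Lemma 3.3 (Proof in Section 3.4).** *Let $s_1,\dots,s_r\in[-\gamma,\gamma]$ be distinct, $\gamma^2<r$ and $0<\varepsilon<1$. For $|\omega|\le(1-\varepsilon)\Omega$ there are complex coefficients $q_i(\omega)$, continuous in $\omega$, such that*
$$E_\omega(t)=e^{-t^2/2+i\omega t}-\sum_{i=1}^rq_i(\omega)K^{\mathcal G}(t-s_i)$$
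*satisfies, with an absolute constant $C$,*
$$|E_\omega^{(n)}(t)|\le\frac{Cr^3}{\varepsilon(1+t^2)}\exp\Big(-\frac{\varepsilon^3\Omega^3}{48\sqrt r}\Big),\qquad0\le n\le4.$$

The second splits a band-limited certificate into pieces localized at the spikes.

**Lemma 3.4 (Proof in Section 3.5).** *Let $c'>c_K$. There are $a,M,\delta>0$ and, for each $\eta>0$, a bounded set $\mathcal F$ of real Schwartz functions with the following properties. The Fourier transforms of the members of $\mathcal F$ are supported in $[-1,1]$, and in the Ricker case they vanish on $(-\delta,\delta)$. For every finite $T$ with $\Delta(T)\ge c'$ and every $\rho\in\{\pm1\}^T$, there are a smooth real $f$ and translates $g_j,B_j,W_j$ by $t_j$ of members of $\mathcal F$ such that:*

1. *$f(t_j)=\rho_j$ and $|f|\le1-ad^2$ on $\mathbb R$;*
2. *$|\sum_jg_j|\le|f|$ on $\mathbb R$ and $\|f-\sum_jg_j\|_{C^2(N)}\le\eta$;*
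3. *$B_j(t_i)=W_j'(t_i)=\delta_{ij}$ and $B_j'(t_i)=W_j(t_i)=0$;*
4. *$\sum_j(|B_j^{(n)}|+|W_j^{(n)}|)\le M$ for $n=0,1,2$.*

*Proof of Theorem 2.4.* Choose $\varepsilon>0$ with $c'=(1-\varepsilon)c>c_K$. Put $\Lambda=(1-\varepsilon)\Omega$ and use the variable $\tau=\Lambda t$, in which the spikes $\tau_j$ are $c'$-separated. Apply Lemma 3.4 to these points, with $\eta<1/2$ so small that $2\eta(2M+3)<a$.

Let $g(\tau)=\int_{-1}^1\hat g(\xi)e^{i\xi\tau}d\xi$ range over a bounded set of real Schwartz functions. Translate a spike to the origin and apply Lemma 3.3 to $r$ of its samples, with $\omega=\Lambda\xi$. Integrating against $\hat g$ and taking real parts gives a combination $\tilde g$ of the sampled Gaussians that approximates $g(\tau)e^{-\tau^2/(2\Lambda^2)}$.

By hypothesis $\Omega^3/\sqrt r\ge(\log r)^{3/2}$, so the exponential in Lemma 3.3 decays faster than every power of $r$. Moreover $\Lambda\to\infty$ and $(1+t^2)^{-1}\le2r(1+\tau^2)^{-1}$. Finally, $g(\tau)(1-e^{-\tau^2/(2\Lambda^2)})$ is $O(\Lambda^{-2})$ in every Schwartz seminorm. Therefore
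$$|(\tilde g-g)^{(n)}(\tau)|\le\frac{o(1)}{1+\tau^2},\qquad0\le n\le4,\tag{3.1}$$
as $r\to\infty$, uniformly in $g$, $\gamma$ and the sample positions.

In the Ricker case, each $g\in\mathcal F$ equals $G''$, where $\hat G=-\hat g/\xi^2$. These functions $G$ also form a bounded set of Schwartz functions. Apply (3.1) to $G$. Then $\tilde G''$ is a combination of sampled Ricker wavelets, and it approximates $g$ as in (3.1) for $n\le2$.

For either kernel we obtain approximants $\tilde g_j,\tilde B_j,\tilde W_j$ in the rescaled space $V_S$. The sum $\sum_j(1+(\tau-\tau_j)^2)^{-1}$ is bounded by an absolute constant. For large $r$, the sum of all the absolute errors is thus at most $\eta$, at every point and for each derivative of order $n\le2$.

Lemma 3.2 now applies with $M+1$ and $2\eta$ in place of $M$ and $\eta$. Use $\sum_j(\alpha_j\tilde B_j+\beta_j\tilde W_j)$ for (i) and $Q_0=\sum_j\tilde g_j$ for (ii). Proposition 3.1 completes the proof. ∎

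### 3.3 The Neumann Oval

Both Lemma 3.3 and the converse rest on one planar domain. For $0<\gamma^2<r$, let $A=\sqrt{2(r+\gamma^2)}\le2\sqrt r$ and
$$D(r,\gamma)=\{0\}\cup\{z=x+iy:\ |z|^4<A^2x^2+\Omega^2y^2\}.$$
This oval lies in the disc of radius $A$ and meets the imaginary axis in $(-i\Omega,i\Omega)$. Informally, it is the part of the time-frequency plane revealed by $r/2$ samples at each of $\pm\gamma$.

Define $p\in(0,1)$ by $\gamma=\Omega\sqrt p/(1-p)$, and set $\ell=(1+p)\Omega$. Then
$$A=\frac{\ell}{1-p},\qquad r=\frac{\ell^2(1+p^2)}{2(1-p^2)^2}.\tag{3.2}$$
Put
$$\Phi(\zeta)=\frac{\ell\zeta}{1-p\zeta^2},\qquad H(\zeta)=\frac{\ell^2}{4(1-p^2)}\,\frac{1+p\zeta^2}{1-p\zeta^2}.$$
The Joukowski map $1/\Phi=(\zeta^{-1}-p\zeta)/\ell$ sends the unit disc conformally onto the exterior of the ellipse with semiaxes $1/A$ and $1/\Omega$. Hence $\Phi$ maps the disc conformally onto $D=D(r,\gamma)$, with $\Phi'\ne0$ on the closed disc. It is increasing on $[-1,1]$, and $\Phi(\pm\sqrt p)=\pm\gamma$. On the unit circle, $\operatorname{Re}H=|\Phi|^2/4$.

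Define $U$ on $\overline D$ by
$$U(\Phi(\zeta))=\frac{|\Phi(\zeta)|^2}4-\operatorname{Re}H(\zeta)-\frac r2\log\Big|\frac{\zeta^2-p}{1-p\zeta^2}\Big|.\tag{3.3}$$

**Lemma 3.5.** *The function $U$ is nonnegative, $U$ and $\nabla U$ vanish on $\partial D$, and $\nabla^2U=1-\pi r(\delta_\gamma+\delta_{-\gamma})$ in $D$. Moreover,*
$$U(i\omega)\ge\frac{\varepsilon^3\Omega^3}{48\sqrt r}\qquad\text{for }|\omega|\le(1-\varepsilon)\Omega.\tag{3.4}$$

*Proof.* The Laplacian and the boundary values can be read from (3.3). Differentiating and using (3.2) gives
$$4\,\partial_\zeta(U\circ\Phi)=\Phi'(\zeta)\Big(\overline{\Phi(\zeta)}-\frac{\ell\zeta}{\zeta^2-p}\Big)=\frac{\ell\,\Phi'(\zeta)(|\zeta|^2-1)(\zeta+p\bar\zeta)}{(1-p\bar\zeta^2)(\zeta^2-p)}.\tag{3.5}$$
So $\nabla U=0$ on $\partial D$, and the only interior critical point is $0$.

Write $i\omega=\Phi(iv)$. Then $\omega=\Omega(1+p)v/(1+pv^2)$, so $|v|\le|\omega|/\Omega\le1-\varepsilon$. Integrating (3.5) along the imaginary axis,
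$$U(i\omega)=\frac{\ell^2(1-p)}4\int_{v^2}^1\frac{(1-\theta)(1-p\theta)}{(1+p\theta)^3(p+\theta)}\,d\theta\ \ge\ \frac{\Omega^2(1-p)(1-v^2)^3}{12(1+p)^2}.$$
Since $(1-p)/(1+p)=\Omega/A\ge\Omega/(2\sqrt r)$ and $1-v^2\ge\varepsilon$, we obtain (3.4).

In particular $U(0)>0$. Since $U\to+\infty$ at $\pm\gamma$, a negative minimum would be a second interior critical point. Hence $U\ge0$. ∎

### 3.4 Proof of Lemma 3.3: Synthesizing Low Frequencies

Write $s_i=\Phi(u_i)$ with $u_i$ real and $u_i^2\le p$. Write $i\omega=\Phi(iv)$ as above. Define
$$G(\zeta)=e^{H(\zeta)-\Phi(\zeta)^2/4}\prod_{i=1}^r\frac{\zeta-u_i}{1-u_i\zeta},\qquad q_i(\omega)=\frac{e^{-\omega^2/2}\,G(iv)}{G'(u_i)(iv-u_i)}.$$
If $u_i=0$, the singularity of $q_i$ at $v=0$ is removable. Since $K^{\mathcal G}(t-i\omega)=e^{\omega^2/2}e^{-t^2/2+i\omega t}$, the residue theorem gives
$$E_\omega(t)=\frac{e^{-\omega^2/2}G(iv)}{2\pi i}\oint_{|\zeta|=1}\frac{K^{\mathcal G}(t-\Phi(\zeta))}{G(\zeta)(\zeta-iv)}\,d\zeta.\tag{3.6}$$

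On the circle write $\Phi(\zeta)=x+iy$, so that $|x|,|y|\le2\sqrt r$. There we have
$$|G|=e^{y^2/2},\qquad|K^{\mathcal G}(t-\Phi)|=e^{y^2/2}e^{-(t-x)^2/2},\qquad|\zeta-iv|\ge\varepsilon.$$
The integrand and its first four $t$-derivatives are therefore bounded by
$$C\varepsilon^{-1}(1+|t-x|+|y|)^4e^{-(t-x)^2/2}\le\frac{C'r^3}{\varepsilon(1+t^2)}.$$

For the factor in front of the integral, note that
$$\Big|\frac{iv-u_i}{1-iu_iv}\Big|^2=\frac{u_i^2+v^2}{1+u_i^2v^2}\le\frac{p+v^2}{1+pv^2}.$$
Thus the least favorable sample positions are the endpoints $\pm\gamma$. Comparing with (3.3), we find $e^{-\omega^2/2}|G(iv)|\le e^{-U(i\omega)}$. The lemma follows from (3.4) and (3.6). ∎

### 3.5 Proof of Lemma 3.4: Localizing the Certificate

Let $\theta=0$ for the Gaussian kernel and $\theta=1/2$ for the Ricker wavelet. Choose $\delta>0$ so small that $b=1-\theta-3\delta$ satisfies $bc'>c_*$ in the first case and $bc'>2.52\pi$ in the second.

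By rescaling, there is $F\in\mathcal B_b$ with $|F|\le1$ and $F(t_j)=\rho_je^{-i\theta t_j}$. For each $j$ there is likewise $F_j\in\mathcal B_b$ with $|F_j|\le1$ that agrees with $F$ on $T\setminus\{t_j\}$ and with $-F$ at $t_j$.

*Quadratic margin.* Definition 2.3 supplies no margin, so we create one. Fix an even Schwartz function $\varphi\in\mathcal B_\delta$ with $0\le\varphi\le\varphi(0)=1$, and put
$$w_j(t)=((t-t_j)^2-1)\,\varphi(t-t_j).$$
Fix $\lambda>0$ such that $\lambda\sum_j|w_j|\le1$ for every $2\pi$-separated $T$. Set
$$P=\Big(1-\lambda\sum_jw_j\Big)F+\lambda\sum_jw_jF_j\in\mathcal B_{b+\delta}.$$
Since $w_j(t_j)=-1$, we have $P(t_j)=(1+2\lambda)F(t_j)$. Also
$$|P|\le1+\lambda\sum_j(|w_j|-w_j)\le1+2\lambda(1-d^2).$$
So $f=\operatorname{Re}(e^{i\theta t}P)/(1+2\lambda)$ has property 1 with $a=2\lambda/(1+2\lambda)$.

*Localization.* Let $I_j=\{t:|t-t_j|=\operatorname{dist}(t,T)\le L\}$, and put
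$$\chi_j=(\mathbf 1_{I_j}*\varphi)\Big/\int\varphi,\qquad g_j=\chi_jf.$$
Then $0\le\sum_j\chi_j\le1$. As $L\to\infty$, $\sum_j\chi_j\to1$ in $C^2(N)$, uniformly in $T$. Bernstein's inequality bounds every derivative of $f$ by one. Property 2 therefore holds for some $L=L(\eta)$.

*Bumps and waves.* Choose a real $J_j\in\mathcal B_b$ with $|J_j|\le1$, equal to $-1$ at $t_j$ and to $1$ on the rest of $T$. Its derivative vanishes on $T$. Hence
$$B_j(t)=\tfrac12(1-J_j(t))\,\varphi(t-t_j)\cos(\theta(t-t_j)),\qquad W_j(t)=(t-t_j)B_j(t)$$
have property 3.

By Bernstein's inequality and the decay of $\varphi$, the recentered functions $g_j,B_j,W_j$ have Schwartz seminorms bounded independently of $T$, $\rho$ and $j$. The bounds for $B_j$ and $W_j$ do not depend on $\eta$, which gives property 4. All the spectra lie within $b+2\delta=1-\theta-\delta$ of $\pm\theta$, as required. ∎

## 4 Proof of Optimality (Theorem 2.5)

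### 4.1 Two Clusters of Samples

We put half of the samples near a point $g>0$ and half near $-g$. Let
$$V_{n,g}=\{P_+(t)e^{-(t-g)^2/2}+P_-(t)e^{-(t+g)^2/2}:\ P_\pm\text{ real polynomials of degree}<n\}.$$

**Lemma 4.1.** *Let $K$ be either kernel and $\rho\in\{\pm1\}^T$. Suppose that $\sum_j\rho_j\delta_{t_j}$ solves (1.1) along a sequence of patterns consisting of $k$ distinct points tending to $g$ and $k$ distinct points tending to $-g$. Then some $Q\in V_{k+2,g}$ satisfies $|Q|\le1$ and $Q(t_j)=\rho_j$.*

*Proof.* Expand the certificates of Proposition 3.1(2) in the divided differences of $s\mapsto K(\cdot-s)$ over each cluster. These converge uniformly to nonzero multiples of $K^{(m)}(\cdot\mp g)$, $0\le m<k$, which are linearly independent elements of $V_{k+2,g}$. The coefficients are therefore bounded, and a subsequence converges. ∎

If $g^2<2n$, let $D=D(2n,g)$. If $g^2>2n$, let $D$ be the union of the two disjoint open discs of radius $\sqrt{2n}$ centered at $\pm g$. In both cases $D$ lies in the disc of radius $R=\sqrt{2(2n+g^2)}$ about the origin.

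**Lemma 4.2 (Proof in Section 4.2).** *If $Q\in V_{n,g}$ and $|Q|\le1$, then, with an absolute constant $C$,*
$$\Big|\int Q(t)e^{-t^2/2+i\omega t}dt\Big|\le CR^3\exp\big(-\operatorname{dist}(i\omega,D)^2/16\big),\qquad\omega\in\mathbb R.\tag{4.1}$$

*Proof of Theorem 2.5.* Take $k=\lceil r/2\rceil$ and $n=k+2$, so that $r\le2n\le r+5$. Our choices of $g$ will give $\sqrt r\le R\le3\sqrt r$.

We use the following consequence of (4.1). Suppose that $\operatorname{dist}(i\omega,D)\ge c_0\log r$ on a set of frequencies, for a fixed $c_0>0$. Then the integral of the left side of (4.1) over this set tends to zero. Indeed, the part $|\omega|\le2R$ contributes $O(r^2e^{-c_0^2(\log r)^2/16})$, and elsewhere the distance is at least $|\omega|/2$.

*Part 1.* Let $g^2=r+\sqrt r\log r$, and let the clusters approach $\pm g$ from inside $[-g,g]$. If $\delta_0$ were always recovered, Lemma 4.1 would give $Q\in V_{n,g}$ with $|Q|\le1$ and $Q(0)=1$. For large $r$,
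$$\operatorname{dist}(i\omega,D)\ge g-\sqrt{2n}\ge\tfrac13\log r\qquad\text{for every }\omega.$$
Fourier inversion then gives $Q(0)=o(1)$, a contradiction.

*Part 2.* Since $c<c_*$, there are a finite $c$-separated set $\{\tau_j\}\subset[-L,L]$ and signs $\rho_j$ that have no interpolant in the unit ball of $\mathcal B_1$. Suppose that $\Delta_K(r,\gamma)<c/\Omega$ along a sequence $r\to\infty$, with $\gamma$ in the stated range.

Put $t_j=\tau_j/\Omega$ and $g=\gamma-(L+1)/\Omega$. In this range $\gamma\Omega\to\infty$, so eventually $g>0$. Clusters sufficiently near $\pm g$ are $(r,\gamma)$-close to $\{t_j\}$. Lemma 4.1 gives $Q_r\in V_{n,g}$ with $|Q_r|\le1$ and $Q_r(t_j)=\rho_j$.

The oval $D=D(2n,g)$ has half-height $\Omega_1=\sqrt{2(2n-g^2)}$ on the imaginary axis. We have
$$0\le\Omega_1^2-\Omega^2\le10+4(L+1)\gamma/\Omega,\qquad\Omega^2\ge2\sqrt r\log r,$$
so $\Omega_1/\Omega\to1$.

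Fix $\varepsilon>0$. Let $|\omega|\ge(1+2\varepsilon)\Omega_1$ and $z=x+iy\in D$. If $|z|\le(1+\varepsilon)\Omega_1$, then $|z-i\omega|\ge\varepsilon\Omega_1$. Otherwise the inequality defining the oval gives
$$R^2x^2>|z|^2(|z|^2-\Omega_1^2)\ge\varepsilon\Omega_1^4,$$
so $|z-i\omega|\ge|x|\ge\frac23\sqrt\varepsilon\log r$. In both cases the distance is at least $c_0(\varepsilon)\log r$.

Discarding these frequencies, we see that
$$f_r(\tau)=Q_r(\tau/\Omega)\,e^{-\tau^2/(2\Omega^2)}$$
is within $o(1)$, uniformly on $\mathbb R$, of a function in $\mathcal B_{1+3\varepsilon}$. Also $|f_r|\le1$ and $f_r(\tau_j)\to\rho_j$.

By Bernstein's inequality and the Arzelà–Ascoli theorem, closed balls of $\mathcal B_b$ are compact for locally uniform convergence. We thus obtain an interpolant of $\rho$ in the unit ball of $\mathcal B_{1+3\varepsilon}$. Letting $\varepsilon\to0$ gives one in the unit ball of $\mathcal B_1$, a contradiction. ∎

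### 4.2 Proof of Lemma 4.2: Decay Outside the Oval

*The weight.* If $D$ is the oval, let $U$ be given by Lemma 3.5 with parameters $(2n,g)$. If $D$ consists of two discs, put
$$U(z)=\frac{|z\mp g|^2-2n}4-n\log\frac{|z\mp g|}{\sqrt{2n}}$$
on the disc centered at $\pm g$. Extend $U$ by zero.

In both cases $U\ge0$, $U$ is $C^1$ across $\partial D$, and $\nabla^2U=\mathbf 1_D-2\pi n(\delta_g+\delta_{-g})$. Hence
$$\psi(z)=|z|^2/2-2U(z)$$
is subharmonic. It is at most $|z|^2/2$, with equality off $D$. Near $\pm g$, the function $e^{-\psi}$ is comparable to $|z\mp g|^{-2n}$.

We use Hörmander's theorem [17, Theorem 4.4.2]. If $\psi$ is subharmonic on $\mathbb C$ and the right side below is finite, then $\bar\partial v=h$ has a solution with
$$\int|v|^2(1+|z|^2)^{-2}e^{-\psi}\le\int|h|^2e^{-\psi}.\tag{4.2}$$
Integrals over $\mathbb C$ are taken with respect to area.

*The transform.* Put
$$F(z)=e^{z^2/4}\int Q(t)e^{-(z-t)^2/2}dt,\qquad\langle u,F\rangle=\frac1{2\pi}\int u\overline Fe^{-|z|^2/2}.$$
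Then $|F(z)|\le\sqrt{2\pi}\,e^{|z|^2/4}$, and the left side of (4.1) equals $|F(i\omega)|e^{-\omega^2/4}$.

The transform of $e^{-(t-s)^2/2}$ is $\sqrt\pi e^{-s^2/4}e^{sz/2}$. Differentiating in $s$ shows that $F$ is a combination of the functions $z^me^{\pm gz/2}$ with $m<n$. In particular,
$$M^2:=\int|F|^2(1+|z|^2)^2e^{-|z|^2/2}<\infty.$$
Write $\|u\|_*^2=\int|u|^2(1+|z|^2)^{-2}e^{-|z|^2/2}$. For entire $u$ with $\|u\|_*<\infty$, integration in polar coordinates gives the reproducing formula
$$\langle u,z^me^{\bar wz/2}\rangle=2^mu^{(m)}(w).$$
Thus $\langle u,F\rangle=0$ whenever such a function $u$ vanishes to order at least $n$ at both $\pm g$.

*The estimate.* Let $d_0=\operatorname{dist}(z_0,D)\ge2$ and $k_0(z)=e^{z\bar z_0/2-|z_0|^2/4}$. Then $|k_0|^2e^{-|z|^2/2}=e^{-|z-z_0|^2/2}$. Choose a smooth $\chi$ with $0\le\chi\le1$ and $|\bar\partial\chi|\le C$, supported in $|z-z_0|<d_0$ and equal to one on $|z-z_0|\le d_0/2$.

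Solve $\bar\partial v=k_0\bar\partial\chi$ by (4.2). Because $\psi=|z|^2/2$ on the support of $\chi$, the right side of (4.2) is at most $Ce^{-d_0^2/8}$. The function $u=\chi k_0-v$ is entire, and finiteness of the left side of (4.2) forces it to vanish to order at least $n$ at $\pm g$. Since $\psi\le|z|^2/2$,
$$\|k_0-u\|_*\le\|(1-\chi)k_0\|_*+\|v\|_*\le Ce^{-d_0^2/16}.$$
By the Cauchy–Schwarz inequality,
$$|F(z_0)|e^{-|z_0|^2/4}=|\langle k_0,F\rangle|=|\langle k_0-u,F\rangle|\le CMe^{-d_0^2/16}.\tag{4.3}$$

It remains to bound $M$. Let $C_0$ be a large absolute constant. Use $|F|\le\sqrt{2\pi}e^{|z|^2/4}$ for $|z|\le C_0R$. Elsewhere use (4.3) and $\operatorname{dist}(z,D)\ge|z|/2$. This gives
$$M^2\le C(C_0R)^6+CM^2\int_{|z|>C_0R}(1+|z|^2)^2e^{-|z|^2/32}\le C'R^6+\tfrac12M^2.$$
So $M\le CR^3$, and (4.3) yields (4.1). At distances below $2$, the bound (4.1) is trivial. ∎

## 5 Proof of the Two-Sample Threshold (Theorem 2.6)

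### 5.1 Reduction to One Bump

Suppose first that $\gamma>\gamma_K$. Choose $s\in(\gamma_K,\gamma]$ with $K(s)>0$, $K'(s)\ne0$ and $K''(s)>0$, and let $S=\{-s,s\}$. The only $Q\in V_S$ with $Q(0)=1$ and $Q'(0)=0$ is
$$Q(t)=\frac{K(t-s)+K(t+s)}{2K(s)}.$$
It has $Q''(0)>0$. By Proposition 3.1(2), $\delta_0$ is not recovered.

Now let $\gamma<\gamma_K$. Consider a spike at $0$ and points $-\gamma\le s_1\le s_2\le\gamma$. We allow $s_1=s_2$ so that the parameter set is compact. Put
$$\delta=\frac{s_2-s_1}2,\qquad u_0=-\frac{s_1+s_2}2,\qquad u=t+u_0,$$
so that $|u_0|+\delta\le\gamma$. The two shifted kernels have the same span as
$$X(u)=\frac{K(u-\delta)+K(u+\delta)}2,\qquad Y(u)=\frac{K(u-\delta)-K(u+\delta)}{2\delta}.$$
For $\delta=0$ we define $Y=-K'$.

Let $w_0=XY'-X'Y$ and $w_1=X'Y''-X''Y'$. With $y=u^2-\delta^2$, $\nu=3-4\delta^2$ and $E=e^{-u^2-\delta^2}$, expansion gives
$$\begin{aligned}\text{Gaussian:}\quad&w_0=E,&&w_1=(1+y)E,\\ \text{Ricker:}\quad&w_0=(y^2+\nu)E,&&w_1=P(y)E,\quad P(y)=y^3-3y^2+3\nu(y+1).\end{aligned}$$

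Both Wronskians are positive. For the Gaussian kernel this holds because $\delta<1$. For the Ricker wavelet, $\nu>4\sqrt6-9>3/4$, so $P(y)=y(y^2-3y+3\nu)+3\nu>0$ for $y\ge0$. On $[-\delta^2,0]$ the polynomial $P$ is increasing, and
$$P(-\delta^2)=(3-\delta^2)(\delta^4-6\delta^2+3)>0.$$

The bump and the wave of [1] are
$$B(t)=\frac{Y'(u_0)X(u)-X'(u_0)Y(u)}{w_0(u_0)},\qquad W(t)=\frac{X(u_0)Y(u)-Y(u_0)X(u)}{w_0(u_0)}.$$
They satisfy $B(0)=W'(0)=1$ and $B'(0)=W(0)=0$.

**Lemma 5.1 (Proof in Section 5.2).** *We have $B''(0)<0$, and $|B(t)|<1$ for $t\ne0$.*

The functions $B$, $W$ and their first three derivatives are jointly continuous in $(t,s_1,s_2)$. They are bounded by $C_\gamma e^{-t^2/4}$. Lemma 5.1 and compactness therefore give $a=a(\gamma)>0$ such that
$$|B(t)|\le1-a\min\{t^2,1\}$$
for all $s_1,s_2$.

For a general support, form $B_j$ and $W_j$ from two samples near $t_j$. At any point, the total contribution of all spikes but a nearest one tends to zero as $\Delta(T)\to\infty$. The same holds for the first two derivatives, uniformly in the configuration.

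Lemma 3.2 thus applies once $\Delta(T)$ exceeds a number depending only on $\gamma$. Use $\sum_j(\alpha_jB_j+\beta_jW_j)$ for (i). For (ii), take $Q_0=\sum_j\rho_jB_j$ and $f=\rho_jB_j$ on $[t_j-1,t_j+1]$. Proposition 3.1 then proves the theorem. ∎

### 5.2 Proof of Lemma 5.1: Bounding the Bump

Every combination $Z$ of $X$ and $Y$ solves $w_0Z''-w_0'Z'+w_1Z=0$. In particular $B''(0)=-w_1(u_0)/w_0(u_0)<0$. In the variable $\tau=\int_0^uw_0$, which ranges over a symmetric interval, the equation becomes
$$B_{\tau\tau}+qB=0,\qquad q=w_1/w_0^3>0,$$
and $q$ is even.

The zeros of $B$ are simple. They are finite in number because $e^{t^2/2}B$ is a real exponential polynomial. Call the components of $\{B\ne0\}$ *lobes*. On each lobe $|B|$ is strictly concave in $\tau$ and tends to zero at the ends. So it has exactly one critical point there, which is its maximum.

The spike lies in the lobe containing $u=0$. To see this, assume by symmetry that $u_0\ge0$. Since $K>0$ and $K''<0$ on $[-\gamma,\gamma]$, we have $X>0$, $X'\le0$, $Y\ge0$ and $Y'>0$ on $[0,u_0]$. Hence $B>0$ for $0\le u\le u_0$. It remains to show that the other lobes are lower.

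*Case 1: the Gaussian kernel, or the Ricker wavelet with $\delta^2\le3/16$.* Here $q$ is strictly increasing in $|u|$. For the Gaussian kernel this is clear. For the Ricker wavelet $\nu\ge9/4$, and
$$\frac{d\log q}{dy}=2-\frac{6y}{y^2+\nu}+\frac{3(y^2-2y+\nu)}{P(y)}>2-\frac3{\sqrt\nu}\ge0.$$

Regard $B$ as a function of $\tau$, and let $\tau_1>0$ be a zero. Put $b_\pm(x)=|B(\tau_1\pm x)|$ for $x\ge0$. These functions start from zero with the same slope. As long as both stay positive,
$$(b_+'b_--b_+b_-')'=-\big(q(\tau_1+x)-q(\tau_1-x)\big)b_+b_-<0.$$
So $b_+/b_-$ decreases from one, and $b_-$ cannot vanish before $b_+$ does. The lobe to the right of $\tau_1$ is therefore strictly lower than the lobe to its left. Negative zeros are treated symmetrically. Hence the lobe containing $u=0$ is strictly the highest.

*Case 2: the Ricker wavelet with $\delta^2>3/16$.* Now $2\delta>\gamma_K$, so $s_1<0<s_2$. Thus $B=Z/Z(0)$, where
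$$Z(t)=\lambda K(t-s_1)+(1-\lambda)K(t-s_2),\qquad\lambda=\frac{|K'(s_2)|}{|K'(s_1)|+|K'(s_2)|}.$$
The function $Z$ is positive at $0$ and negative near $\pm\infty$. The solution $K(\cdot-s_1)$ has two zeros, so $Z$ has at most three by Sturm's separation theorem. It therefore has exactly two zeros and one positive lobe.

Evaluating $Z$ at the midpoint of the samples gives $Z(0)\ge K(\delta)$. It suffices to prove that $Z>-K(\delta)$. Recall that $K$ decreases on $[0,\sqrt3]$ to $-2e^{-3/2}>-0.447$ and then increases to zero.

If $\delta\le0.66$, then $K(\delta)\ge K(0.66)>0.45$, and we are done.

If $\delta>0.66$, then $0.578<|s_i|<\gamma_K$ for $i=1,2$. On this range $|K'|$ is increasing, with $|K'(0.578)|>1.30$ and $|K'(\gamma_K)|<1.39$. So $\lambda$ and $1-\lambda$ are both below $0.52$.

Next, $K(1.2)$ and $K(2.52)$ both exceed $-0.224$. Hence $K>-0.224$ outside the set $\{1.2<|x|<2.52\}$. The points $t-s_1$ and $t-s_2$ differ by $2\delta\in(1.32,1.49)$, so they cannot both lie in this set. Therefore
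$$Z(t)\ge-(0.52\cdot0.447+0.48\cdot0.224)>-0.34.$$
On the other hand, $K(\delta)>K(\gamma_K)=(\sqrt6-2)e^{-(3-\sqrt6)/2}>0.341$. ∎

## 6 Conclusions and Directions for Future Research

We have found the critical sample proximity for both kernels, exactly for two samples per spike and asymptotically for many. For the Gaussian kernel we have also identified the asymptotic boundary of the recovery region in terms of the super-resolution constant. Several questions remain.

- Does (2.2) hold for the Ricker wavelet with the same constant? The loss in our proof comes from shifting the spectrum of the certificate away from zero.
- What is the critical proximity for fixed $r\ge3$, and how does $\Delta_K$ behave when $|\gamma^2-r|<\sqrt r\log r$?
- How large are the certificate coefficients under a sample-separation condition? Such bounds would quantify the sensitivity to noise.
- Is there a version of (2.2) for each individual pattern, with the oval replaced by the quadrature domain generated by the samples?

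## Appendix

### A Proof of Proposition 3.1: Certifying Recovery

For part 1, let $h\ne0$ be a finite signed measure such that $K*h$ vanishes on $S$. Choose signs with $\rho_jh(\{t_j\})=|h(\{t_j\})|$, and let $Q$ be the corresponding certificate. Then
$$0=\int Q\,dh=|h|(T)+\int_{T^c}Q\,dh.$$
If $|h|(T^c)=0$, this forces $h=0$. So $|h|(T^c)>0$, and the strict bound on $Q$ gives $|h|(T)<|h|(T^c)$. Consequently
$$\|\mu+h\|_{\rm TV}\ge\|\mu\|_{\rm TV}-|h|(T)+|h|(T^c)>\|\mu\|_{\rm TV}.$$

For part 2, the optimal value $m(y)$ of (1.1) is a seminorm on the space of attainable data. By the Hahn–Banach theorem there is a vector $q$ with $q\cdot y=m(y)=|T|$ and $|q\cdot y'|\le m(y')$ for all attainable $y'$. Put $Q(t)=\sum_iq_iK(s_i-t)$. Taking for $y'$ the data of $\delta_t$ shows that $|Q(t)|\le1$. Since $\sum_j\rho_jQ(t_j)=|T|$, we get $Q(t_j)=\rho_j$ for every $j$. ∎

### B Bounds on the Super-Resolution Constant

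Proposition 2.3 of [6] states the following. Let $f_c\ge10^3$ be an integer, and let a finite subset of $\mathbb R/\mathbb Z$ have separation at least $1.26/f_c$. Then any complex values of modulus one on this set are interpolated by a trigonometric polynomial $q(x)=\sum_{|k|\le f_c}c_ke^{2\pi ikx}$ with $|q|\le1$.

Given a finite $T\subset\mathbb R$ with $\Delta(T)\ge2.52\pi$, apply this to $T/(2\pi f_c)$ with $f_c$ large. The function $q(t/(2\pi f_c))$ is the required element of $\mathcal B_1$. This proves the upper bound in (2.1), for real and for complex signs.

For the lower bound, let $c>c_*$. Interpolate on $c\mathbb Z\cap[-L,L]$ and let $L\to\infty$. By compactness there is $f\in\mathcal B_1$ with $|f|\le1$, $f(0)=-1$ and $f=1$ on $c\mathbb Z\setminus\{0\}$. Taking the real part, we may assume that $f$ is real.

The entire function $1-f$ is bounded by $2e^{|\operatorname{Im}z|}$ and equals $2$ at the origin. It has zeros of order at least two on $c\mathbb Z\setminus\{0\}$. Jensen's formula on $|z|=R$ gives $4R/c\le2R/\pi+o(R)$. Hence $c\ge2\pi$. ∎
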